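# ORDER-OPTIMAL STEP-SIZE CONDITIONS FOR ACCELERATED PROXIMAL ALTERNATING MAXIMIZATION IN L1-PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accelerated proximal alternating maximization (APAM) method of Wang, Liu, and So computes $K$ principal components of a data matrix $X$ in the $\ell_1$ sense, using step sizes $\alpha,\beta$ and an extrapolation parameter $\theta\in[0,1]$. We determine, up to absolute constant factors, the largest value of $\alpha\beta\|X\|^2$ that guarantees convergence for all data and all initial points. First, for every $K\ge2$ this threshold is of order $\theta^{-2}$, so the known guarantee can be improved by a constant factor only. Second, for $K=1$ it is infinite when $\theta\le1/2$ and of order $(\theta-1/2)^{-5/2}$ when $\theta>1/2$. Third, the exponent $5/2$ depends on the box constraint used by APAM: with a general convex set in place of the box, convergence can already fail at order $(\theta-1/2)^{-2}$. Our non-convergent instances are explicit, start without momentum, and involve no tie-breaking.

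***Index Terms***— $\ell_1$-PCA, extrapolation, proximal alternating maximization, step-size threshold, non-convergence

## 1. INTRODUCTION

A standard way of making principal component analysis less sensitive to outliers is to measure the spread of the projected samples in the $\ell_1$-norm. For a data matrix $X\in\mathbb R^{D\times N}$, this gives the $\ell_1$-*PCA* problem

$$\max_{B\in\mathbb R^{D\times K}}\ \|X^TB\|_1\quad\text{s.t.}\quad B^TB=I,\tag{1.1}$$

where $\|\cdot\|_1$ sums the absolute values of the entries. The problem is NP-hard [8] and is usually treated by local methods. Kwak [6] and Nie *et al.* [9] introduced fixed-point iterations for $K=1$ and for general $K$, respectively. Wang, Liu, and So [12] then proposed APAM, which adds an extrapolation step to the proximal alternating scheme of [1]. With $L=\|X\|$, they showed that the whole sequence of iterates converges when

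$$\alpha L\theta<1\quad\text{and}\quad\beta L\theta\le1.\tag{1.2}$$

Later, they proved linear convergence of a variant with sign constraints in place of box constraints, assuming that $\theta\alpha\beta L^2$ is below an absolute constant [13]. Yang [14] obtained finite-step results for that variant, again under small extrapolation. Inertial methods for more general two-block problems are analyzed in [10].

All of these conditions are sufficient ones, and they are far from the settings used in practice. The experiments in [12] favor $\theta=1$ and use $(\alpha,\beta)=(10^6,1)$ or $(10,10)$. It is therefore natural to ask how much of (1.2) is needed.

Let $\tau_K(\theta)$ be the threshold on $\alpha\beta L^2$ below which APAM always converges. Condition (1.2) covers only products below $\theta^{-2}$. We prove that

$$\tau_K(\theta)\asymp\theta^{-2}\quad(K\ge2),\qquad\tau_1(\theta)\asymp(\theta-\tfrac12)^{-5/2}\quad(\tfrac12<\theta\le1),\tag{1.3}$$

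and that $\tau_1(\theta)=\infty$ for $\theta\le1/2$. Equivalently, as $\tau=\alpha\beta L^2$ grows, the safe range of $\theta$ ends at $\Theta(\tau^{-1/2})$ for several components and at $1/2+\Theta(\tau^{-2/5})$ for one. We do not determine the exact constants in (1.3). For $K\ge4$, the ratio of our upper and lower bounds tends to $8$ as $\theta\to0$.

The convergence proof for $K=1$ and $\theta>1/2$ departs from the framework of [2], because our potential function need not be monotone. We control its losses over time windows, using the fact that a saturated coordinate of the box can move again only after its input changes sign. On the negative side, cycles of momentum methods are known from [7, 5], and our one-component instance borrows the roots-of-unity idea of [5]. For two components, we prescribe a trajectory through its Gram matrix and then fit data to it, in the spirit of interpolation arguments such as [11]. The added difficulty is that the fitted objective must have the form (1.1) with controlled $\|X\|$.

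Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the spectral norm, and $\delta=\theta-1/2$. The letters $c,C$ and the symbols $O(\cdot)$ and $\asymp$ refer to positive absolute constants, while $M$ may depend on the instance and the run. Constants may change from line to line.

## 2. APAM AND ITS STEP-SIZE THRESHOLD

Let $\mathcal A=[-1,1]^{N\times K}$, $\mathcal B=\{B:B^TB=I\}$, and $H(A,B)=\langle XA,B\rangle$. Problem (1.1) amounts to minimizing the function $\Psi$ that equals $-H$ on $\mathcal A\times\mathcal B$ and $+\infty$ elsewhere. A point is *critical* if the limiting subdifferential $\partial\Psi$ contains $0$ there. From $A^0\in\mathcal A$ and $Y^0=B^0\in\mathcal B$, APAM [12] iterates

$$\begin{aligned}A^{k+1}&=\Pi_{\mathcal A}(A^k+\alpha X^TY^k),\\ B^{k+1}&=\operatorname{polar}(B^k+\beta XA^{k+1}),\\ Y^{k+1}&=B^{k+1}+\theta(B^{k+1}-B^k).\end{aligned}\tag{2.1}$$

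Here $\Pi_{\mathcal A}$ clips each entry to $[-1,1]$, and $\operatorname{polar}(U\Lambda V^T)=UV^T$ for a thin SVD. The polar factor is unique when its argument has full column rank.

**Definition 2.1.** *The threshold $\tau_K(\theta)$ is the supremum of all $t\ge0$ with the following property: for all $D\ge K$, $N\ge1$, $X\in\mathbb R^{D\times N}$, and $\alpha,\beta>0$ with $\alpha\beta\|X\|^2\le t$, every sequence $\{(A^k,B^k)\}$ generated by (2.1) converges to a critical point.*

The product $\tau=\alpha\beta L^2$ is the natural parameter, as it is for the primal-dual method of [4]. Indeed, for $L>0$, replacing $X$ by $X/L$ and $A$ by $\beta LA$ reduces (2.1) to the case

$$\|X\|=1,\qquad\alpha=\tau,\qquad\beta=1,\qquad\mathcal A=[-R,R]^{N\times K}\tag{2.2}$$

for some $R>0$. If $L=0$, the iterates are constant. We use (2.2) in Section 3 and the original scaling in Section 4.

## 3. CONVERGENCE ANALYSIS OF APAM

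Write $u_k=A^k-A^{k-1}$, $d_k=B^k-B^{k-1}$, and $H_k=H(A^k,B^k)$. Put

$$s_k^2=|u_k|^2+|d_k|^2,\qquad\sigma_k^2=\sum_{|j-k|\le3}s_j^2.$$

Since $A^{k+1}$ is a projection onto a convex set and $B^{k+1}$ is a nearest point of $\mathcal B$, we have

$$\langle Xu_{k+1},Y^k\rangle\ge|u_{k+1}|^2/\tau,\qquad\langle XA^{k+1},d_{k+1}\rangle\ge|d_{k+1}|^2/2.\tag{3.1}$$

We start with a version of the usual Łojasiewicz argument that needs no monotonicity.

**Lemma 3.1** (Convergence Criterion). *Suppose that for all sufficiently large $k$ and all $l>k$,*

$$\sum_{j=k}^ls_j^2\le M\left(|H_l-H_k|+\sigma_k^2+\sigma_l^2\right).\tag{3.2}$$

*Then the iterates converge to a critical point.*

*Proof.* The right-hand side is bounded, so $\sum_js_j^2<\infty$. The optimality conditions of the two updates give

$$\left(X^T(Y^{k-1}-B^k)-u_k/\tau,\ -d_k\right)\in\partial\Psi(A^k,B^k),$$

and this vector has norm at most $M\sigma_k$. Hence the set $\Omega$ of accumulation points is compact and connected, and it consists of critical points.

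The function $\Psi$ is semialgebraic and is continuous on its closed domain. By [3, Theorem 3.1], each critical point $z$ has a neighborhood in which

$$|\Psi-\Psi(z)|^p\le M\operatorname{dist}(0,\partial\Psi)$$

for some $p\in[1/2,1)$. Thus $\Psi$ is locally constant on $\Omega$, and hence constant. By compactness, $H_k$ has a limit $H_\infty$, and $|H_k-H_\infty|^p\le M\sigma_k$ for a single such $p$ and all large $k$.

Put $T_k=\sum_{j\ge k}s_j^2$. Letting $l\to\infty$ in (3.2) gives $T_{k-3}^p\le M\sigma_k$. Unless the iterates are eventually constant, it follows that

$$\sigma_k\le M\frac{T_{k-3}-T_{k+4}}{T_{k-3}^p}\le\frac{M}{1-p}\left(T_{k-3}^{1-p}-T_{k+4}^{1-p}\right).$$

Therefore $\sum_ks_k<\infty$. ∎

In the next three lemmas $K=1$, and we write $a_k,b_k,y_k$ for the iterates. For $k\ge1$, define

$$r_k=|b_{k-1}+Xa_k|,\qquad e_k=\tfrac12|d_k|^2,\qquad q_k=1+\theta e_k\in[1,3],$$

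$$W_k=r_k/q_k,\qquad g_{k+1}=d_{k+1}-d_k,\qquad G_k=e_k+|u_{k+1}|^2/\tau.$$

The identity $r_kb_k=b_{k-1}+Xa_k$ holds even if $r_k=0$. It yields $r_k=1+H_k-e_k$, as well as

$$r_{k+1}b_{k+1}=r_kb_k+d_k+Xu_{k+1},\qquad|W_k-1-H_k|\le Me_k.\tag{3.3}$$

**Lemma 3.2** (Growth of $W$). *Suppose that $W_k+G_k>0$. Then $W_{k+1}>0$. If $\theta\le1/2$, then $W_{k+1}\ge W_k+G_k/9$. If $\theta>1/2$ and $W_k>0$, then*

$$I_k:=\log\frac{W_{k+1}}{W_k}+\delta|d_{k+1}|^2\ \ge\ \log\Big(1+\frac{G_k}{9W_k}\Big)+\frac{|g_{k+1}|^2}{12}.\tag{3.4}$$

*Proof.* Let $P=\langle b_{k+1},y_k\rangle$. Since the $b_j$ are unit vectors, we have $\langle b_k,y_k\rangle=q_k$, $\langle d_k,y_k\rangle=(1+2\theta)e_k$, and

$$P=1+2\theta e_k-(1-\theta)e_{k+1}-\tfrac\theta2|g_{k+1}|^2.$$

Take the inner product of the identity in (3.3) with $y_k$. By (3.1),

$$W_{k+1}q_{k+1}P\ge W_kq_k^2+G_k.$$

In particular, $P$ and $W_{k+1}$ are positive. The arithmetic mean of $P$ and $q_{k+1}$ is $q_k(1+t)$, where

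$$t=\big(\delta e_{k+1}-\tfrac\theta4|g_{k+1}|^2\big)/q_k>-1.$$

The AM-GM inequality now gives $W_{k+1}(1+t)^2\ge W_k+G_k/9$. If $\delta\le0$, then $t\le0$ and the claim follows. If $\delta>0$, take logarithms and use $\log(1+t)\le t$. ∎

It remains to pay for the term $\delta|d_{k+1}|^2$ in (3.4). This is where we use the shape of $\mathcal A$. Let $v_k=y_k-y_{k-1}$, so that $v_k=d_k+\theta g_k$ for $k\ge2$.

**Lemma 3.3** (Sign Changes on a Box). *There are numbers $\zeta_j\ge0$ such that, for $j\ge2$ and $l\ge k\ge1$,*

$$\langle Xu_{j+1},v_j\rangle\le|u_{j+1}|\Big(\frac{|u_j|+|u_{j-1}|}{\tau}+|v_j-v_{j-1}|+\zeta_j+\zeta_{j-1}\Big),\tag{3.5}$$

$$\sum_{j=k}^l\zeta_j^2\le|v_k|^2+\sum_{j=k+1}^l|v_j-v_{j-1}|\,(|v_j|+|v_{j-1}|).\tag{3.6}$$

*Proof.* Fix a coordinate and suppress its index. Let $z_j$ be that coordinate of $\tau X^Ty_j$, and let $f_j=z_j-z_{j-1}$. Call $j$ an *up-crossing* if $z_{j-1}\le0<z_j$, and a *down-crossing* if $z_{j-1}\ge0>z_j$. Put $\chi_j=|f_j|$ at crossings and $\chi_j=0$ otherwise.

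Suppose that $u_{j+1}>0$, so that $z_j>0$ and $a_j<R$. Either $j$ or $j-1$ is an up-crossing, or else $z_{j-1},z_{j-2}>0$. In the latter case, $a_j<R$ shows that neither of the two preceding updates was clipped, so $f_{j-1}=u_j-u_{j-1}$. The case $u_{j+1}<0$ is symmetric. Hence, whenever $u_{j+1}\ne0$,

$$|f_j|\le|u_j|+|u_{j-1}|+|f_j-f_{j-1}|+\chi_j+\chi_{j-1}.$$

Next, $f$ is positive at every up-crossing and is negative somewhere between any two of them. The sum of $f_j^2$ over the up-crossings in $[k,l]$ is therefore at most $(f_k^+)^2$ plus the total variation of $(f^+)^2$ on $[k,l]$. Adding the analogous bound for down-crossings gives

$$\sum_{j=k}^l\chi_j^2\le f_k^2+\sum_{j=k+1}^l|f_j-f_{j-1}|\,(|f_j|+|f_{j-1}|).$$

Let $\tau\zeta_j$ be the Euclidean norm of $\chi_j$ over all coordinates. Both claims now follow from the Cauchy–Schwarz inequality and $\|X\|=1$. ∎

**Lemma 3.4** (Growth over a Window). *There is an absolute constant $\eta\in(0,1)$ with the following property. Suppose that $0<\delta\le\eta^2$, $\tau\le\eta^3\delta^{-5/2}$, and $W_k>0$ for some $k\ge1$. Then for all $l>k$,*

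$$\sum_{j=k}^{l-1}I_j\le2\log\frac{W_l}{W_k}+C\left(|d_k|^2+|d_{k+1}|^2+|d_l|^2\right).\tag{3.7}$$

*Proof.* The constants $C$ below do not depend on $\eta$. For $j\ge k+2$, put $J_j=I_{j-2}+I_{j-1}+I_j$. By (3.4),

$$|g_{j+1}|+|v_j-d_j|+|v_j-v_{j-1}|\le C\sqrt{J_j}.\tag{3.8}$$

We claim that, for small $\eta$,

$$\delta|d_j|^2\le C\eta\left(J_j+\sqrt\delta\,(\zeta_j^2+\zeta_{j-1}^2)\right).\tag{3.9}$$

If $J_j\ge1$, this follows from $|d_j|\le2$. So let $J_j<1$. The definition of $I$ then shows that $r_{j-2},\dots,r_{j+1}$ are within absolute constant factors of each other, and (3.4) gives

$$|d_j|^2+\left(|u_{j-1}|^2+|u_j|^2+|u_{j+1}|^2\right)/\tau\le Cr_jJ_j.\tag{3.10}$$

This proves (3.9) when $r_j\le\eta/\delta$.

Suppose now that $r_j>\eta/\delta$, so that $1/r_j<\eta$. By (3.3),

$$\frac{Xu_{j+1}}{r_{j+1}}=d_j+g_{j+1}+\Big(1-\frac{r_j}{r_{j+1}}\Big)b_j-\frac{d_j}{r_{j+1}}.$$

Moreover,

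$$\Big|1-\frac{r_j}{r_{j+1}}\Big|\le C\left(I_j+\delta|d_{j+1}|^2+|e_{j+1}-e_j|\right)\le C\left(\sqrt{J_j}+\delta|d_j|\right).$$

Thus $Xu_{j+1}/r_{j+1}$ is within $C\sqrt{J_j}+C\eta|d_j|$ of $d_j$. For small $\eta$, this and (3.8) imply

$$\langle Xu_{j+1},v_j\rangle/r_{j+1}\ge\tfrac12|d_j|^2-CJ_j.$$

Bounding the left-hand side by (3.5), (3.8), and (3.10), we obtain

$$|d_j|^2\le CJ_j+C\sqrt{\tau/r_j}\,\sqrt{J_j}\left(\sqrt{J_j}+\zeta_j+\zeta_{j-1}\right).$$

The hypothesis on $\tau$ gives $\delta\sqrt{\tau/r_j}\le\eta\delta^{1/4}$. Multiplying by $\delta$ and applying the AM-GM inequality proves (3.9).

Now let $\mathcal I=\sum_{j=k}^{l-1}I_j$ and $\mathcal D=\delta\sum_{j=k+2}^{l-1}|d_j|^2$. By (3.6) and (3.8),

$$\sqrt\delta\sum_{j=k+1}^{l-1}\zeta_j^2\le|v_{k+1}|^2+C\sqrt\delta\sum_{j=k+2}^{l-1}\left(|d_j|\sqrt{J_j}+J_j\right)\le|v_{k+1}|^2+C(\mathcal D+\mathcal I).$$

Summing (3.9) therefore gives $\mathcal D\le C\eta(\mathcal I+\mathcal D+|v_{k+1}|^2)$. We fix $\eta$ so small that $C\eta\le1/3$, whence $\mathcal D\le(\mathcal I+|v_{k+1}|^2)/2$. Finally, telescoping yields

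$$\mathcal I\le\log(W_l/W_k)+\mathcal D+|d_{k+1}|^2+|d_l|^2,$$

and (3.7) follows. ∎

These lemmas give the positive half of (1.3).

**Theorem 3.5.** *There is an absolute constant $c>0$ such that APAM converges to a critical point from every initial point in each of the following cases:*

*(a) $K\ge1$ and $\alpha\beta L^2\theta^2<2$;*

*(b) $K=1$ and $\theta\le1/2$;*

*(c) $K=1$, $\theta\in(1/2,1]$, and $\alpha\beta L^2\le c\,(\theta-1/2)^{-5/2}$.*

*Proof.* We verify (3.2). By (3.1), the quantity $H_k-|d_k|^2/2$ increases in one iteration by at least

$$|u_{k+1}|^2/\tau-\theta|u_{k+1}||d_k|+|d_k|^2/2.$$

This quadratic form is positive definite when $\tau\theta^2<2$, which proves (a). This step uses the Lyapunov function of [12] together with the convexity of $\mathcal A$.

Let $K=1$. If $G_k=0$ for all $k\ge1$, then (3.2) is trivial. Otherwise, $W_k>0$ for all large $k$ by Lemma 3.2. In case (b), sum the inequalities $G_k\le9(W_{k+1}-W_k)$ and use (3.3).

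In case (c), take $c=\eta^5$. If $\delta>\eta^2$, then $\tau<1$ and (a) applies. Otherwise Lemma 3.4 applies. Since $I_j\ge0$, (3.7) shows that $W_l$ stays bounded away from zero. Both $W_j$ and $G_j$ are bounded above, so $G_j\le MI_j$ and $|\log(W_l/W_k)|\le M|W_l-W_k|$. Now (3.7) and (3.3) give (3.2). ∎

## 4. NON-CONVERGENT INSTANCES

We now show that Theorem 3.5 is optimal up to constant factors. In every instance below, $Y^0=B^0$ and all polar factors are unique.

### 4.1. One Component

**Proposition 4.1.** *Let $K=1$ and $\theta\in(1/2,1]$. There are a data matrix with $D=3$ and an initial point such that, whenever*

$$\alpha L\ge C\delta^{-7/4}\quad\text{and}\quad\beta L\ge C\delta^{-3/4},$$

*the sequence $\{B^k\}$ does not converge and no accumulation point of the iterates is critical. Non-convergence persists under sufficiently small perturbations of the data and the initial point.*

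*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For a large absolute constant $C_0$, put

$$n=\lceil C_0\delta^{-1/2}\rceil,\qquad\omega=\frac\pi n,\qquad\varrho=\frac{\theta+1/4}{1+\theta},\qquad\kappa=\frac{\sqrt{1-\varrho^2}}{\varrho\,n\sin(\omega/2)}.$$

The samples are $(\mathrm i\,e^{\mathrm i(j+1/2)\omega},0)$ for $0\le j<n$, together with $n$ copies of $(0,\kappa)$. Since $\varrho\in[1/2,5/8]$, we have $\kappa\asymp1$ and $L^2\asymp n$.

Let $\mathcal C_k$ be the open cone of points $(z,t)$ with $z\ne0$, $|\arg(ze^{-\mathrm ik\omega})|<\omega/2$, and $t>0$. On $\mathcal C_k$, the vector $\operatorname{sgn}(X^Ty)$ has a constant value $S_k$. A geometric sum gives

$$\beta XS_k=\nu m_k,\qquad m_k=\big(\varrho e^{\mathrm ik\omega},\sqrt{1-\varrho^2}\big),\qquad\nu=\frac{\beta}{\varrho\sin(\omega/2)}.$$

Set $\varepsilon=\omega^2+1/\nu$. By choosing first $C_0$ and then $C$, we can make $\varepsilon/\delta$ smaller than any prescribed absolute constant.

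Start from $B^0=(e^{3\mathrm i\omega/4},0)$ and $A^0=S_1$. Since $B^0$ lies in the closure of $\mathcal C_1$, we have $A^1=S_1$. We prove by induction that $A^k=S_k$ for all $k\ge1$.

Suppose that this holds up to $k$, and write $B^j=(w_je^{\mathrm ij\omega},t_j)$. For $1\le j\le k$,

$$r_jw_j=e^{-\mathrm i\omega}w_{j-1}+\nu\varrho,\qquad\text{where }|r_j-\nu|\le1.$$

In particular, $|\operatorname{Im}w_j|\le(\omega+|\operatorname{Im}w_{j-1}|)/(\nu-1)$. Hence

$$\operatorname{Re}w_j=\varrho+O(1/\nu),\qquad\operatorname{Im}w_j=O(\omega/\nu),\qquad t_j=\sqrt{1-\varrho^2}+O(1/\nu).\tag{4.1}$$

The planar part of $Y^k$, multiplied by $e^{-\mathrm ik\omega}$, is $(1+\theta)w_k-\theta e^{-\mathrm i\omega}w_{k-1}$. Its real and imaginary parts are

$$\varrho_k+O(\varepsilon)\qquad\text{and}\qquad\varrho_k\theta\omega+O(\varepsilon\omega),$$

where $\varrho_1=1/4$ and $\varrho_k=\varrho$ for $k\ge2$. The choice of $\varrho$ is what makes this hold at $k=1$. The argument is therefore $\theta\omega+O(\varepsilon\omega)$, which lies in $[(1+\delta)\omega/2,\,5\omega/4]$. The last coordinate of $Y^k$ is at least $1/2$.

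Thus $Y^k\in\mathcal C_{k+1}$, and all entries of $X^TY^k$ have magnitude at least $c\delta\omega$. For large $C$, the bound on $\alpha$ makes all entries of $\alpha X^TY^k$ exceed $3$ in magnitude. Hence $A^{k+1}=S_{k+1}$, which completes the induction. By (4.1), $B^k$ circles forever.

Suppose that $(B^{k-1},B^k)\to(b',b)$ along a subsequence with $k$ fixed modulo $2n$. By (4.1), $b'\in\mathcal C_{k-1}$. If $(S_k,b)$ were critical, then $b$ would be parallel to $m_k$. As $b$ is parallel to $b'+\nu m_k$, the vector $b'$ would be parallel to $m_k$ too, a contradiction.

Finally, the first iteration depends continuously on the data and the initial point. Every later $A$-update is clipped with a uniform margin, and for fixed $A$ the $B$-update is a contraction with factor $O(1/\nu)$. Small perturbations therefore remain small for all time. ∎

Scaling $X$ has the same effect as scaling both step sizes. So for *any* fixed $\alpha,\beta>0$ and $\theta\in(1/2,1]$, APAM fails to converge on an open set of data and initial points. This covers the step sizes used with $\theta=1$ in [12], though it says nothing about the particular datasets tested there.

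The instance also shows that an analysis using only the convexity of $\mathcal A$ cannot reach the exponent $5/2$. Replace $\mathcal A$ by the polytope $X\mathcal A\subset\mathbb R^3$ and the data matrix by $I_3$, and start from $(XS_1,B^0)$. The vector $X(S_{k+1}-S_k)$ is planar and has length $2$. Hence $\alpha Y^k-X(S_{k+1}-S_k)$ lies in $\mathcal C_{k+1}$, which is contained in the normal cone of the polytope at $XS_{k+1}$. The same $\alpha,\beta$ thus generate the same $B^k$, but the product $\alpha\beta L^2$ can now be as small as $O(\delta^{-2})$.

### 4.2. Two Components

Here we arrange for the sum and the difference of the two columns of $B$ to move in turn. Extrapolation makes almost all samples attach to the vector that has just moved. The few that stay behind steer the other vector to its next position.

**Proposition 4.2.** *For $K=2$ and every $\theta\in(0,2/3]$, there are data, step sizes with $\alpha\beta L^2\le C\theta^{-2}$, and an initial point for which $\{B^k\}$ does not converge.*

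*Proof.* Let $h$ be a large absolute constant. Let $n$ be the smallest even integer exceeding $C_0/\theta$, where $C_0$ is a large absolute constant. Put $T=7(9n+2)$, which is even.

*Step 1: A random periodic sequence.* We define $x_j=\epsilon_jt_j$ for $j\in\mathbb Z_T$, with signs $\epsilon_j$ and amplitudes $t_j\ge0$. The sequence has type $+$ or type $-$, each with probability $1/2$. At the indices $-2,\dots,4$, the amplitudes are

$$n-1,\quad n,\quad n+1,\quad t_1,\quad10n-3,\quad10n-2,\quad10n-1,$$

where $t_1=0$ for type $+$ and $t_1=n+2$ for type $-$. The remaining indices form consecutive blocks of seven, labeled $t=10n,10n-1,\dots,n$. Block $t$ has amplitudes and signs

$$(t,\ t+19,\ t-22,\ t-5,\ t-4,\ t-3,\ t-2),\qquad(\epsilon,\ \epsilon',\ -\epsilon,\ \epsilon',\ \epsilon'',\ \epsilon''',\ \epsilon''),$$

with four fresh independent uniform signs in each block. Define

$$\mu=\frac1T\sum_j\mathbb E\,t_j,\qquad\rho=\frac1{T\mu}\sum_{t=n}^{10n}(t+15).$$

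Note that $\rho\to1/7$ as $n\to\infty$. Define $\kappa_{-2},\kappa_2,\kappa_4$ by

$$(\kappa_{-2}t_{-2},\ \kappa_2t_2,\ \kappa_4t_4)=\frac{n+1}{h\rho-1}\,(-\rho,\ h-\rho,\ h\rho).$$

As $n,h\to\infty$, the sum $\sum_l|\kappa_l|$ tends to $4/5$. We may therefore assume that it is below $1$ and that $\rho\le1/4$. Given type $\pm$, draw $(\epsilon_{-2},\epsilon_0,\epsilon_2,\epsilon_4)$, independently of the blocks, with probabilities

$$\tfrac1{16}\left(1\pm\epsilon_0(\kappa_{-2}\epsilon_{-2}+\kappa_2\epsilon_2+\kappa_4\epsilon_4)\right).$$

The signs $\epsilon_{-1},\epsilon_1,\epsilon_3$ are uniform and independent of everything else.

For every outcome and every $\lambda\in[0,1]$, we claim that

$$\begin{aligned}\epsilon_j\big((1+\theta)x_j-\theta\lambda x_{j-2}\big)-|x_{j-1}|&\ge1&&\text{if }x_j\ne0,\\ |x_{j-1}|-\theta\lambda|x_{j-2}|&\ge1&&\text{if }x_j=0.\end{aligned}\tag{4.2}$$

At the third position of a block, $x_j$ and $x_{j-2}$ have opposite signs, so the first expression is at least $\theta(n-22)-41\ge1$. At the fourth position, it is at least $17-24\theta\ge1$. At every other nonzero entry, $t_j\ge t_{j-1}+1$ and $t_j\ge t_{j-2}$. The second line follows from $t_0-t_{-1}=1$.

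*Step 2: The data.* Choose a basis $\{c_j\}_{j\in\mathbb Z_T}$ of $\mathbb R^T$ consisting of unit vectors, with $\langle c_j,c_{j\pm2}\rangle=\rho$ and all other pairs orthogonal. This is possible because the Gram matrix has its spectrum in $[1/2,3/2]$. Let $\xi$ be a uniformly random cyclic shift of $x$, and define the random vector $Z$ by $\langle Z,c_j\rangle=\xi_j$. With $\operatorname{sgn}0=0$, we have

$$\begin{aligned}\mathbb E[\operatorname{sgn}(\xi_{k+1})Z]&=\mu c_{k+1},\\ \mathbb E[\mathbf 1_{\{\xi_{k+1}=0\}}\operatorname{sgn}(\xi_k)Z]&=\frac{n+1}{2T(h\rho-1)}\,(hc_{k+2}-c_k).\end{aligned}\tag{4.3}$$

To check the first identity, pair it with $c_{k+1+l}$. The left-hand side becomes $T^{-1}\sum_j\mathbb E[\operatorname{sgn}(x_j)x_{j+l}]$, which equals $\mu$ for $l=0$. For $l\neq0$, the correlations among the indices $-2,\dots,4$ cancel between the two types. Block $t$ contributes

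$$-(t-22)+(t-5)+(t-2)\quad\text{at }l=2,\qquad-t+(t+19)+(t-4)\quad\text{at }l=-2.$$

Both equal $t+15$, and the other lags receive nothing.

To check the second identity, pair it with $c_{k+l}$. The left-hand side becomes $(2T)^{-1}\mathbb E[\epsilon_0x_l\mid\text{type }+]$. This vanishes unless $l\in\{-2,0,2,4\}$. At those lags it is the stated multiple of $(-\rho,\,h\rho-1,\,h-\rho,\,h\rho)$, as required.

Let $w$ be the smallest mass of an atom of $Z$. Split all atoms into pieces $Z_i$ with masses $\pi_i\in[w,2w]$. Embed $\mathbb R^T$ in $\mathbb R^{T+1}$ with unit normal $e$, and let $X$ have columns $\pi_iZ_i$. The matrix $\mathbb E[\xi\xi^T]$ has at most three nonzero entries in each row, each of size $O(n^2)$. Hence

$$L^2\le2w\|\mathbb E[ZZ^T]\|\le4w\|\mathbb E[\xi\xi^T]\|=O(wn^2).$$

Take $\alpha=8/w$ and $\beta=\sqrt2\,T(h\rho-1)/(n+1)=O(1)$. Then $\alpha\beta L^2=O(n^2)=O(\theta^{-2})$.

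*Step 3: A periodic orbit.* Let $U=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, and write $B^kU=(p^k,q^k)$ and $Y^kU=(\tilde p,\tilde q)$. If $|\langle Z_i,\tilde p\rangle|\ge|\langle Z_i,\tilde q\rangle|+1/2$, then the choice of $\alpha$ forces row $i$ of $A^{k+1}U$ to equal

$$\sqrt2\operatorname{sgn}\langle Z_i,\tilde p\rangle\,(1,0).$$

We then say that sample $i$ is *assigned* to the first column. The symmetric statement holds for the second column.

Suppose that the columns of $B^kU$ are $c_k$ and $c_{k+1}$, with the even index first, and that $c_{k+1}$ has just replaced $c_{k-1}$. By (4.2), the samples with $\xi_{k+1}\ne0$ are assigned to $c_{k+1}$ with sign $\operatorname{sgn}\xi_{k+1}$. The others are assigned to $c_k$ with sign $\operatorname{sgn}\xi_k$. By (4.3), the columns of $(B^k+\beta XA^{k+1})U$ are

$$hc_{k+2}\quad\text{and}\quad(1+\sqrt2\beta\mu)c_{k+1}.$$

They are orthogonal, and both have length at least $h$. The polar factor normalizes them, so $c_{k+2}$ replaces $c_k$. This is a periodic orbit.

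*Step 4: Starting without momentum.* Put $\lambda=1-42/n$. Take

$$p^0=\lambda c_0+\sqrt{1-\lambda^2}\,e,\qquad q^0=c_1,$$

and any $A^0\in\mathcal A$. The first assignment agrees with Step 3, because $|\xi_1|-\lambda|\xi_0|\ge1$ when $\xi_1\ne0$, and $\lambda|\xi_0|\ge1$ otherwise.

As long as the assignments agree, $p^k$ lies in the span of $e$ and the even $c_j$, while $q^k$ lies in the span of the odd $c_j$. These spans are orthogonal. Hence the polar step normalizes the columns separately, and $q^k$ follows the orbit exactly.

Measure the deviation $\Delta=\sum_j\Delta_jc_j+\Delta_ee$ of $p^k$ from the orbit by

$$E_k=\sum_j|\Delta_j|+\Delta_e^2.$$

Then $E_0\le126/n\le1$. The next iterate has the form $(c_j+\Delta/h')/\ell$, where $c_j$ is the next orbit value, $h'\ge h$, and $\ell$ is the normalizing factor. If $E_k\le1$ and $h\ge10$, then $|\ell^2-1|\le3E_k/h$, and so

$$E_{k+1}\le|1/\ell-1|+E_k/(h\ell)\le4E_k/h.$$

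Thus $E_k\le504/(hn)$ for $k\ge1$. Since $|\xi_j|\le11n$, these deviations change $\langle Z_i,\tilde p\rangle$ by at most $3\cdot11\cdot504/h$, which is at most $1/2$ for large $h$. The effect of $p^0$ on $Y^1$ is covered by the parameter $\lambda$ in (4.2). By induction, all assignments agree with Step 3, and $q^k$ cycles through $c_1,c_3,\dots$ forever. ∎

### 4.3. A Small Instance with Explicit Constants

The constants in Proposition 4.2 are large. With four components, eight samples suffice and the constants are modest.

**Proposition 4.3.** *Let $K=D=4$, $\theta\in(0,1]$, and $\gamma>(1+\theta)(1+\theta/2)$. There are a matrix $X\in\mathbb R^{4\times8}$ with $L^2=2\gamma^2$ and an initial point such that $\{B^k\}$ has period four whenever $\alpha>8/\theta$ and $\beta>1/\theta$. Non-convergence persists under sufficiently small perturbations of the data and the initial point.*

*Proof.* With $U$ as above, put $Q(d)=(U\otimes U)\operatorname{Diag}(d)(U\otimes U)$. These symmetric matrices multiply by entrywise multiplication of their arguments. The entries of $Q(d_1,d_2,t,t)$ are $(d_1+d_2\pm2t)/4$ and $(d_1-d_2)/4$, in fixed positions. Let $p=1+\theta/2$ and

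$$X=\big[\,Q(p,p,\gamma,\gamma)\quad Q(1,-1-\theta,\gamma,\gamma)\,\big].$$

The matrix $XX^T$ has largest eigenvalue $2\gamma^2$. Consider iterates of the form

$$B=Q(b_1,b_2,1,1),\qquad Y=Q(y_1,y_2,1,1),\qquad A=\begin{bmatrix}Q(2a,-2a,2,2)\\Q(2a',-2a',2,2)\end{bmatrix}.$$

Apart from the entries $a$ and $a'$, the entries of $A$ are $\pm1$. They remain so provided that

$$\max\{p|y_1+y_2|,\ |y_1-(1+\theta)y_2|\}<2\gamma.\tag{4.4}$$

Under (4.4), the $A$-update adds $\frac\alpha4\big(p(y_1-y_2),\ y_1+(1+\theta)y_2\big)$ to $(a,a')$ and clips. The $B$-update is

$$b\leftarrow\operatorname{sgn}(b+\beta F),\qquad F=\big(2pa+2a',\ -2pa+2(1+\theta)a'\big).$$

Starting from $b=(1,1)$ and $(a,a')=(-1,1)$, we obtain:

| $k$ | $y^k$ | $(a,a')^{k+1}$ | $F$ | $b^{k+1}$ |
|---|---|---|---|---|
| 0 | $(1,1)$ | $(-1,1)$ | $(-\theta,\ 4+3\theta)$ | $(-1,1)$ |
| 1 | $(-1-2\theta,\ 1)$ | $(-1,-1)$ | $(-4-\theta,\ -\theta)$ | $(-1,-1)$ |
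| 2 | $(-1,\ -1-2\theta)$ | $(1,-1)$ | $(\theta,\ -4-3\theta)$ | $(1,-1)$ |

Condition (4.4) holds in each row. The state $((a,a')^3,b^3,b^2)$ is the negative of $((a,a')^1,b^1,b^0)$, and the reduced iteration is odd. Hence the period is four.

From the second iteration on, every entry of $A$ is clipped strictly. In SVD coordinates, the derivative of the polar factor of a nonsingular square matrix with singular values $\lambda_i$ maps $E$ to the matrix with entries $(E_{ij}-E_{ji})/(\lambda_i+\lambda_j)$. Along the orbit, three of the four singular values exceed $5$, so this derivative has norm below $2/5$. Persistence follows as in Proposition 4.1. ∎

Combining the instances with Theorem 3.5 gives our main result.

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For $\theta\in[0,1/2]$, we have $\tau_1(\theta)=\infty$. For $\theta\in(1/2,1]$,*

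$$c\,(\theta-\tfrac12)^{-5/2}\le\tau_1(\theta)\le C\,(\theta-\tfrac12)^{-5/2}.$$

*(b) For $K\ge2$ and $\theta\in(0,1]$, we have $2\le\theta^2\tau_K(\theta)\le C$. If $K\ge4$, then also*

$$\theta^2\tau_K(\theta)\le4(1+\theta)^2(2+\theta)^2.$$

*Proof.* The lower bounds are Theorem 3.5, and Proposition 4.1 completes (a).

Replacing $X,A^k,B^k$ by the block-diagonal matrices $X\oplus L$, $A^k\oplus1$, $B^k\oplus1$ turns a run with $K$ components into a run with $K+1$ components and the same $L$. Hence $\tau_K(\theta)$ is nonincreasing in $K$. The first upper bound in (b) now follows from Proposition 4.2 for $\theta\le2/3$, and from (a) for $\theta>2/3$. The second follows from Proposition 4.3 by letting $\alpha,\beta,\gamma$ decrease to their lower limits. ∎

## 5. CONCLUSIONS

We have determined the order of the worst-case threshold on $\alpha\beta\|X\|^2$ for APAM, for every number of components and every $\theta\in[0,1]$. With two or more components, the product allowed in [12] is within a constant factor of the best possible. With one component, the step sizes are unrestricted up to $\theta=1/2$, and beyond that point the threshold is of order $(\theta-1/2)^{-5/2}$. The exact constants remain open, as does the exact convergence region when $\alpha L$ and $\beta L$ are treated as separate parameters.
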